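# An Exact Criterion for the Echo State Property via an Extremal Contraction Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which recurrent weight matrices give a leaky tanh network the echo state property for all inputs. A gap between the necessary and the sufficient conditions has persisted since the property was introduced in 2001. We show that the property holds if and only if a joint spectral radius attached to the matrix is at most one. The main tool is an instance-dependent seminorm in which every update of the network is strictly contractive, even in the critical case. The criterion has three consequences. First, the property is undecidable for networks of a fixed size, so no algebraic test can be exact. Second, a semidefinite program approximates the largest safe gain within a factor $K_G+\frac12$, where $K_G$ is Grothendieck's constant, and no efficient algorithm beats $K_G$ under the Unique Games Conjecture. Third, a large random reservoir scaled to spectral radius $0.95$ lacks the property with high probability.

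## 1 Introduction

An echo state network (Jaeger, 2001) learns from a time series by feeding it into a fixed recurrent network, called the reservoir, and training a linear readout. With leak rate $\alpha\in(0,1]$, the reservoir evolves as

$$x_t=(1-\alpha)x_{t-1}+\alpha\tanh(Wx_{t-1}+W_{\rm in}u_t).$$

The readout can learn a function of the input history only if that history determines the state. This requirement is the *echo state property* (ESP).

The classical tests for the ESP look only at $W$, and they certify it for all input weights and all bounded inputs at once. We call this the *universal* ESP. For $\alpha=1$, Jaeger showed that $\|W\|_2<1$ is sufficient and that the spectral radius must satisfy $\rho(W)\le1$. Later work narrowed the gap without closing it (Buehner and Young, 2006; Yildiz et al., 2012; Basterrech, 2017). For large random reservoirs, these two conditions leave the range $\frac12<\rho(W)<1$ undecided (Wainrib and Galtier, 2016).

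We close the gap using an idea from average-reward reinforcement learning. Chen, Chen, Si and Wang (2026) write the difference of two lazy Bellman updates as a linear map selected by a policy. They then measure a vector by its worst weighted future over all policy sequences. In that seminorm, multi-step stability becomes one-step contraction. A leaky reservoir has the same structure: the leak is a lazy transformation, and the slopes of the neurons take the role of the policy. The input can also force any sequence of slopes, so here the construction is lossless and gives necessary conditions too.

The results are the following.

(i) **An Exact Criterion.** For every $W$ and $\alpha$, the universal ESP holds if and only if $J_\alpha(W)\le 1$, where $J_\alpha(W)$ is the joint spectral radius of the lazy linearizations (Theorem 3.5).

(ii) **Undecidability and Approximation.** For $\alpha=1$, the universal ESP is undecidable for rational matrices with 193 neurons (Theorem 4.1). A semidefinite program nevertheless finds the largest safe gain within a dimension-free factor, and this factor is nearly optimal (Theorems 4.2 and 4.3).

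(iii) **Random Reservoirs.** For $\alpha=1$, a large i.i.d. reservoir has the universal ESP if $\rho(W)<1/\sqrt2$ and lacks it if $\rho(W)\ge0.948$ (Theorem 5.1). Sufficiently close to $\rho(W)=1$, a small constant input destroys it for every leak rate (Theorem 5.2).

### 1.1 Literature Review

**Conditions on the weights.** Buehner and Young (2006) improved the singular value test by diagonal scaling. Yildiz et al. (2012) gave sufficient conditions for standard and leaky networks, and examples in which $\rho(W)<1$ does not suffice. Mayer (2017) treated the boundary case $\|W\|_2=1$. Conditions tied to a particular input were studied by Manjunath and Jaeger (2013).

**Extremal norms and absolute stability.** Extremal norms go back to Rota and Strang (1960) and Barabanov (1988); see also Wirth (2002). It is classical that stability under time-varying sector nonlinearities reduces to a switched linear system (Molchanov and Pyatnitskiy, 1989). In particular, the sufficiency of the strict inequality $J_\alpha(W)<1$ is standard. Theorem 3.5 adds necessity for the fixed nonlinearity tanh, and sufficiency at $J_\alpha(W)=1$, where the switched system is not asymptotically stable. The matrix inequality in Section 4 is a form of the circle criterion, and tests of this kind were applied to recurrent networks by Barabanov and Prokhorov (2002). Our contribution there is the approximation guarantee.

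**Computational barriers.** Blondel and Tsitsiklis (2000) proved that it is undecidable whether an arbitrary pair of matrices has joint spectral radius at most one. Their result does not cover our family, in which the slopes of different neurons vary independently. For related switched systems, Kozyakin (1990) ruled out semialgebraic criteria and Toker (1997) proved NP-hardness.

**Random reservoirs.** Jaeger's tutorial (2002) conjectures that a large reservoir with uniform weights and $\rho(W)<1$ has echo states with high probability, without any condition on the input weights. Zhang et al. (2012) proved contraction with high probability for each fixed pair of states, and Wainrib and Galtier (2016) gave a mean-field analysis of local stability. Section 5 refutes the conjecture as a statement about all input weights. It does not address a fixed number of inputs whose weights are independent of $W$.

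**Table 1.** Results on the universal ESP for $\alpha=1$.

| Setting | Condition | Conclusion | Origin |
|---|---|---|---|
| Any $W$ | $\rho(W)\le1$ | necessary | Jaeger (2001) |
| | $\lVert W\rVert_2\le1$ | sufficient | Jaeger (2001), Mayer (2017) |
| | $\lVert\Lambda W\Lambda^{-1}\rVert_2<1$, $\Lambda$ diagonal | sufficient | Buehner and Young (2006) |
| | $J_1(W)\le1$ | necessary and sufficient | **Theorem 3.5** |
| Large random $W$ | $\rho<1/2$, resp. $\rho>1$ | holds, resp. fails | see Wainrib and Galtier (2016) |
| | $\rho<1/\sqrt2$, resp. $\rho\ge0.948$ | holds, resp. fails | **Theorem 5.1** |

## 2 Preliminaries

Fix $W\in\mathbb R^{n\times n}$ and $\alpha\in(0,1]$. For $b\in\mathbb R^n$, define

$$F_b(x)=(1-\alpha)x+\alpha\tanh(Wx+b),\qquad x\in[-1,1]^n .$$

A *drive* is a sequence $(b_t)_{t\le0}$. A *response* to it is a sequence $(x_t)_{t\le0}$ in $[-1,1]^n$ with $x_t=F_{b_t}(x_{t-1})$. Responses exist by compactness.

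**Definition 2.1 (Universal ESP).** The pair $(W,\alpha)$ has the universal ESP if every bounded drive has exactly one response.

Equivalently, the network has the ESP for every $W_{\rm in}$ and every compact input set. If $W_{\rm in}$ has rank $n$, this is the same as having the ESP for that single $W_{\rm in}$ and every compact input set.

**Masks and the joint spectral radius.** A *mask* is a diagonal matrix with diagonal entries in $[0,1]$. Define

$$A_D=(1-\alpha)I+\alpha DW,\qquad J_\alpha(W)=\lim_{k\to\infty}\ \max_{D_1,\dots,D_k}\|A_{D_k}\cdots A_{D_1}\|_2^{1/k}.$$

By convexity, the maximum may be restricted to masks with entries in $\{0,1\}$.

We call $W$ *irreducible* if its directed graph of nonzero entries is strongly connected. Every $1\times1$ matrix counts as irreducible.

## 3 An Exact Criterion via One-Step Contraction

We proceed in two steps. We first match pairs of reservoir trajectories with orbits of the matrices $A_D$. We then build a seminorm from these orbits.

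### 3.1 Lazy Linearization

**Lemma 3.1 (Linearization and its converse).**

(a) For all $x,x',b$, there is a mask $D$ with entries strictly below one such that $F_b(x)-F_b(x')=A_D(x-x')$.

(b) Let $(e_t)_{t\le0}$ be bounded and not identically zero, with $e_t=A_{D_t}e_{t-1}$. Suppose that the diagonal entries of all $D_t$ lie in an interval $[d_-,d_+]\subset(0,1)$. Then some bounded drive has two distinct responses.

Part (a) is the counterpart of the policy that linearizes a Bellman difference in Chen et al. (2026). Part (b) says that the input can choose this policy.

### 3.2 Seminorm Contraction

**Definition 3.2 (Extremal Seminorm).** For irreducible $W$ and a positive $\beta\ge J_\alpha(W)$, let

$$N(x)=\sup_{k\ge0}\ \max_{D_1,\dots,D_k}\ \beta^{-k}\,\|WA_{D_k}\cdots A_{D_1}x\|_2 .$$

**Proposition 3.3.** The function $N$ is a finite seminorm with null space $\ker W$, and $N(A_Dx)\le\beta N(x)$ for every mask $D$.

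The seminorm of Chen et al. looks a finite number of steps ahead. We need an infinite horizon because $\beta$ may equal $J_\alpha(W)$.

**Theorem 3.4 (Contraction in $N$).** Let $W$ be irreducible and $J_\alpha(W)\le\beta\le1$. Then for all $b,x,x'$,

$$N\big(F_b(x)-F_b(x')\big)\le\beta N(x-x').$$

If $N(x-x')>0$, the left side is strictly smaller than $N(x-x')$, even when $\beta=1$.

Applying this to one strongly connected component at a time gives our main result.

**Theorem 3.5 (Exact Criterion).** For every $W\in\mathbb R^{n\times n}$ and $\alpha\in(0,1]$, the pair $(W,\alpha)$ has the universal ESP if and only if $J_\alpha(W)\le1$.

**Corollary 3.6.** If $(W,\alpha)$ has the universal ESP, then so does $(gW,\alpha')$ for all $g\in[0,1]$ and $\alpha'\in(0,\alpha]$.

The proofs are in Appendix B. In view of the corollary, we define the *critical gain*

$$g_\alpha(W)=\sup\{g\ge0:\ (gW,\alpha)\text{ has the universal ESP}\}.$$

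Theorem 3.5 gives $g_1(W)=1/J_1(W)$.

## 4 Deciding and Approximating the Criterion

One might hope to replace $J_\alpha(W)$ by a simpler quantity. The next theorem rules out any computable exact test.

**Theorem 4.1 (Undecidability).** No algorithm decides, given $W\in\mathbb Q^{193\times193}$, whether $(W,1)$ has the universal ESP.

By Tarski's decision procedure, the universal ESP is therefore not equivalent to any first-order formula over the reals with rational coefficients. This excludes exact tests built from finitely many eigenvalue, singular value or linear matrix inequalities with rational coefficients.

The proof (Appendix C.2) makes the reservoir simulate a weighted automaton. The difficulty is that a mask may switch individual neurons on and off, which corrupts the simulation. We therefore route a large carrier signal through the neurons that apply the transitions, so that every corrupting mask loses more than it can gain. The stable instances have $J_1(W)=1$ exactly, so the critical case of Theorem 3.5 is essential.

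**A semidefinite certificate.** Let $\omega(W)$ be the infimum of all $\gamma>0$ for which there are a symmetric $P$ and a diagonal $\Lambda$ with

$$\begin{pmatrix}P&-W^\top\Lambda\\-\Lambda W&2\gamma\Lambda-P\end{pmatrix}\succ0. \tag{4.1}$$

This value can be found by bisection over semidefinite programs of order $2n$. The choice $P=\gamma\Lambda$ recovers the diagonal scaling test.

**Theorem 4.2 (Dimension-Free Approximation).** For every square matrix $W$,

$$J_1(W)\le\omega(W)\le\big(K_G+\tfrac12\big)J_1(W),$$

where $K_G<1.783$ is the real Grothendieck constant.

**Theorem 4.3 (Hardness of Approximation).** Fix any $\alpha\in(0,1]$. It is NP-hard to approximate $g_\alpha(W)$ within any constant factor below $\pi/2$. Under the Unique Games Conjecture, the same holds for any constant factor below $K_G$.

The proofs are in Appendices C.3 and C.4. The upper bound in Theorem 4.2 uses the contraction principle in reverse. Stability supplies a norm in which $W$ and all masks are well behaved, and Grothendieck's inequality transfers this information to vector-valued states.

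A two-neuron case of the construction in Appendix C.4 illustrates the results. For $W=c\left(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right)$ with $c>0$, the spectral radius is zero and the best diagonally scaled norm is $2c$. The universal ESP holds exactly when $c\le1$, for every leak rate.

## 5 Random Reservoirs

**Assumption 1.** The entries of $\sqrt n\,G$ are i.i.d., with mean zero, variance one and a bounded density. Their law does not depend on $n$ and is the image of a standard Gaussian under a Lipschitz map.

This covers uniform and Gaussian weights. We use the customary scaling $W=rG/\rho(G)$ with $r>0$ fixed. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Theorem 5.1 (The Spectral Radius Rule).** Suppose Assumption 1 holds.

(a) If $r<1/\sqrt2$, then w.h.p. $(W,\alpha)$ has the universal ESP for every $\alpha$.

(b) If $r>r_*:=(\pi^2\,9^9/10^{10})^{1/18}=0.94799\ldots$, then w.h.p. $(W,1)$ does not have the universal ESP.

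Part (a) combines the circle criterion with the norm of a Wigner matrix. Part (b) rests on transient growth: although $\rho(G)\approx1$, the matrix $G^k$ has singular values near $\sqrt{ek}$. A norm that makes $W$ and every mask nonexpansive cannot coexist with this much growth.

By Corollary 3.6, a smaller leak rate can only help. The next result shows that it does not restore the rule $\rho(W)<1$, and that restricting to small inputs does not either.

**Theorem 5.2 (Failure under a Small Constant Drive).** Suppose Assumption 1 holds. For every $\theta>0$ there is $r_0<1$ such that, for each $r\in[r_0,1)$, w.h.p. there is a vector $b$ with $\|b\|_2\le\theta\sqrt n$ for which

$$x=\tanh(Wx+b)$$

has two distinct solutions. If the entries of $\sqrt n\,G$ are bounded, one can also require $\|b\|_\infty\le\theta$.

Both solutions are fixed points of $F_b$ for every $\alpha$. For uniform weights, the ESP therefore fails with $W_{\rm in}=I$ and inputs in $[-\theta,\theta]^n$. It also fails with one constant scalar input and $W_{\rm in}=b$, where $b$ depends on $W$. Both theorems are proved in Appendix D.

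## 6 Conclusion and Future Work

The universal ESP is equivalent to the inequality $J_\alpha(W)\le1$. This criterion is undecidable but can be approximated within a constant factor, and it shows that the spectral radius rule fails on typical large reservoirs.

Three quantitative or technical questions remain. We locate the transition for random reservoirs only between $1/\sqrt2$ and $0.948$. Under the Unique Games Conjecture, the best efficient approximation factor for $\alpha=1$ is determined only up to an additive $\frac12$. Finally, Theorems 4.1 and 4.2 concern $\alpha=1$, and their analogues for smaller leak rates are open.

# Appendices

## A Notation and Basic Properties

We write $\mathbf e_i$ for the standard basis vectors and $\circ$ for the entrywise product. For a matrix $C$, let $\|C\|_{\infty\to1}=\max_{s,s'}s^\top Cs'$, the maximum being over sign vectors.

**Joint spectral radius.** For a bounded family of real matrices with joint spectral radius $J$, we use three facts (Berger and Wang, 1992; Jungers, 2009, Chapters 1–2).

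- **(J1)** $J$ is the supremum of $\rho(P)^{1/k}$ over all $k$ and all products $P$ of length $k$.
- **(J2)** If the family has no common nontrivial invariant subspace, then products of length $k$ have norm $O(\beta^k)$ for every positive $\beta\ge J$.
- **(J3)** If the family is block triangular, then $J$ is the largest joint spectral radius of a diagonal block.

**Grothendieck's inequality.** For every real matrix $C$ and all Euclidean vectors $v_j$ of norm at most one,

$$\sum_i\Big\|\sum_jC_{ij}v_j\Big\|_2\le K_G\|C\|_{\infty\to1}.$$

**Random matrices.** Under Assumption 1, the following limits hold in probability.

- **(R1)** $\rho(G)\to1$ and $\|G\|_2\to2$. For each fixed $\vartheta$, the norm of the Wigner matrix $\frac12(e^{i\vartheta}G+e^{-i\vartheta}G^\top)$ tends to $\sqrt2$ (Bai and Silverstein, 2010).
- **(R2)** The normalized trace of each word in $G$ and $G^\top$ converges. The limit is zero if the two letters occur a different number of times (Adhikari and Bose, 2019). For $A=G^k$, the limit for $(AA^\top)^j$ is $\mu_j=\frac1{kj+1}\binom{(k+1)j}{j}$ (Alexeev et al., 2010). Note that $\mu_{j+1}/\mu_j\to(k+1)^{k+1}/k^k$.
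- **(R3)** For $\lambda>1$, the spectral distribution of $(\lambda I-G)^\top(\lambda I-G)$ converges to a law whose support has lower edge $\frac{(a-3)^3}{8(a-1)}$, where $a=\sqrt{1+8\lambda^2}$ (see Bourgade et al., 2014).

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Let $\sigma(m,f)=\int_{-1/2}^{1/2}\tanh'(m+vf)\,dv$, so that

$$\tanh(m+f/2)-\tanh(m-f/2)=\sigma(m,f)\,f .$$

The function $\sigma$ is continuous and even in $m$. It lies in $(0,1)$ whenever $f\ne0$.

(a) Put $f=W(x-x')$ and $m=W(x+x')/2+b$. Take $D_{ii}=\sigma(m_i,f_i)$ if $f_i\neq0$, and $D_{ii}=0$ otherwise.

(b) Let $m_*=\operatorname{artanh}\sqrt{1-d_-}$, so that $\tanh'(m_*)=d_-$. Choose $f_*\in(0,m_*]$ with $\tanh'(f_*)\ge d_+$. Rescale $(e_t)$ so that $f_t=We_{t-1}$ satisfies $\|f_t\|_\infty\le f_*$ for all $t$.

For $|f|\le f_*$ we have $\sigma(0,f)\ge d_+$ and $\sigma(2m_*,f)\le d_-$. The intermediate value theorem gives $m_{t,i}\in[0,2m_*]$ with $\sigma(m_{t,i},f_{t,i})=(D_t)_{ii}$. Define

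$$x_t^\pm=\sum_{j\ge0}\alpha(1-\alpha)^j\tanh\big(m_{t-j}\pm\tfrac12f_{t-j}\big),\qquad b_t=m_t-\tfrac12W(x^+_{t-1}+x^-_{t-1}).$$

Then $x_t^\pm\in[-1,1]^n$ and $(b_t)$ is bounded. Since $(e_t)$ is bounded, unrolling its recursion gives

$$e_t=\sum_{j\ge0}\alpha(1-\alpha)^jD_{t-j}f_{t-j}=x_t^+-x_t^- .$$

Hence $Wx_{t-1}^\pm+b_t=m_t\pm f_t/2$, and so $x_t^\pm=F_{b_t}(x_{t-1}^\pm)$. The two responses are distinct because $e\not\equiv0$. ∎

### B.2 Proof of Proposition 3.3 and Theorem 3.4

Each $A_D$ acts on $\ker W$ as multiplication by $1-\alpha$. The family therefore acts on the quotient $\mathbb R^n/\ker W$, with joint spectral radius at most $\beta$ by (J3).

This action has no nontrivial invariant subspace. Indeed, let $V\supsetneq\ker W$ be invariant. Subtracting $A_0$ from $A_D$ with $D=\mathbf e_i\mathbf e_i^\top$ shows that $(Wx)_i\,\mathbf e_i\in V$ for all $x\in V$ and all $i$. Some $x\in V$ has $Wx\neq0$, so $V$ contains some $\mathbf e_i$. It then contains $\mathbf e_j$ whenever $W_{ji}\ne0$. By irreducibility, $V=\mathbb R^n$.

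The map $x\mapsto\|Wx\|_2$ is a norm on the quotient, so (J2) shows that $N$ is finite. It is a supremum of seminorms, it vanishes on $\ker W$, and $N(x)\ge\|Wx\|_2$. Every term in the definition of $N(A_Dx)$ is $\beta$ times a term in that of $N(x)$. This proves the proposition.

The first claim of the theorem now follows from Lemma 3.1(a). For the second, choose $\theta\in(0,1)$ at least as large as every entry of the mask $D$ in that lemma. Then

$$A_D=\theta A_{D/\theta}+(1-\theta)(1-\alpha)I,$$

and so $N(A_De)\le\big(1-\alpha(1-\theta)\big)N(e)$. ∎

### B.3 Proof of Theorem 3.5 and Corollary 3.6

**Step 1: Sufficiency for irreducible $W$.** Take $\beta=1$. Let $x_t,x_t'$ be responses to one bounded drive, and put $e_t=x_t-x_t'$. The sequence $N(e_t)$ is bounded and nonincreasing, so it converges to its supremum $L$ as $t\to-\infty$.

Along a subsequence, $(x_{t-1},x'_{t-1},b_t)$ converges to some $(x,x',b)$. By continuity,

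$$N\big(F_b(x)-F_b(x')\big)=L=N(x-x').$$

Theorem 3.4 forces $L=0$. Thus $We_t=0$ for all $t$, which gives $e_t=(1-\alpha)e_{t-1}$. Boundedness implies $e\equiv0$.

**Step 2: Sufficiency for general $W$.** Order the strongly connected components so that $W$ is block lower triangular. By (J3), each diagonal block has $J_\alpha\le1$. Suppose that two responses agree on all components before the $j$th. The $j$th component then receives the same bounded drive in both, so they agree on it by Step 1. Induction gives uniqueness.

**Step 3: Necessity.** Suppose that $J_\alpha(W)>1$. By (J1), some product $P=A_{D_k}\cdots A_{D_1}$ has $\rho(P)>1$. By continuity we may take all diagonal entries of the masks in $(0,1)$.

Let $V$ be spanned by the real and imaginary parts of an eigenvector whose eigenvalue has modulus greater than one. Pick a nonzero $e_0\in V$ and set $e_{-jk}=(P|_V)^{-j}e_0$, which tends to zero as $j\to\infty$. Fill in the other times by applying the masks periodically. Lemma 3.1(b) then gives a drive with two responses.

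**Step 4: The corollary.** Since $gD$ is a mask, $J_\alpha(gW)\le J_\alpha(W)$. The matrices for leak rate $\alpha'$ are $(1-t)I+tA_D$ with $t=\alpha'/\alpha$. Expanding their products binomially gives $J_{\alpha'}\le1-t+tJ_\alpha$. Now apply the theorem. ∎

## C Proofs for Section 4

### C.1 Auxiliary Lemmas

**Lemma C.1.** Let $W=RE$, where $E:\mathbb R^n\to\mathbb R^d$ is onto. Then $J_\alpha(W)$ is the joint spectral radius of the matrices $\widetilde A_D=(1-\alpha)I+\alpha EDR$.

*Proof.* We have $EA_D=\widetilde A_DE$, so $A_D$ acts as $\widetilde A_D$ on $\mathbb R^n/\ker E$. It acts as $1-\alpha$ on $\ker E$. Since $\widetilde A_0=(1-\alpha)I$, the claim follows from (J3). ∎

We regard $\mathbb R^d$ as a set of registers. The matrix $R$ computes the neurons' pre-activations from the registers, and $E$ writes the masked values back.

**Lemma C.2.** For every $\beta>J_1(W)$ there is a norm $\|\cdot\|_\beta$ such that $\|Wx\|_\beta\le\beta\|x\|_\beta$ and $\|Dx\|_\beta\le\|x\|_\beta$ for all masks $D$.

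*Proof.* Take

$$\|x\|_\beta=\sup_{k\ge0}\ \max_{D_0,\dots,D_k}\beta^{-k}\|D_kW\cdots D_1WD_0x\|_2 .$$

This is finite because $\beta>J_1(W)$, and it dominates $\|x\|_2$. The bound for $W$ follows by shifting $k$. The bound for $D$ holds because $D_0D$ is a mask. ∎

### C.2 Proof of Theorem 4.1

Consider the following problem. Given $M_+,M_-\in\mathbb Q^{m\times m}$ and $p,q\in\mathbb Q^m$, decide whether

$$q^\top M_wp>0\quad\text{for some word }w\in\{+,-\}^*, \tag{C.1}$$

where $M_w$ is the corresponding product. Strict threshold emptiness is undecidable for two-letter probabilistic automata with 46 states (Blondel and Canterini, 2003). Subtracting the threshold from each entry of the acceptance vector puts that problem in the form (C.1). One additional coordinate can be used to exclude the empty word. Thus (C.1) is undecidable for $m=47$.

After rescaling by positive rationals, we may assume $\|M_\pm\|_{\infty\to\infty}\le1$, $\|p\|_\infty\le1$ and $\|q\|_1\le1$.

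**Step 1: The network.** Let $\epsilon=1/(128m)$. The registers are $(h,k,\eta)\in\mathbb R\times\mathbb R\times\mathbb R^m$. There are $4m+5=193$ neurons:

- five control neurons, with pre-activations $h,\ k,\ k,\ q^\top\eta,\ h$ and mask entries $d_0,\dots,d_4$;
- neurons indexed by $(\tau,i,s)\in\{\pm1\}\times[m]\times\{\pm1\}$, with pre-activations $h+s(M_\tau\eta)_i$ and mask entries $d_{\tau is}$.

This defines $R$. We define $E$ so that $EDR$ is the map

$$\begin{aligned}
h'&=\tfrac12d_0h+\tfrac12(d_1-d_2)k+d_3\,q^\top\eta,\\
k'&=\frac1{2m}\sum_{\tau,i,s}\tau\,d_{\tau is}\big(h+s(M_\tau\eta)_i\big),\\
\eta_i'&=\epsilon\,d_4hp_i+\frac\epsilon2\sum_{\tau,s}s\,d_{\tau is}\big(h+s(M_\tau\eta)_i\big).
\end{aligned}$$

The map $E$ is onto. The first control neuron reaches $h$, while equal and opposite values on the pair $(+,i,\pm)$ reach $k$ and $\eta_i$. Let $W=RE$. By Lemma C.1, it suffices to study the displayed maps for binary masks.

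A mask *selects $\tau$* if $d_{\tau is}=1$ and $d_{-\tau,i,s}=0$ for all $i,s$. In that case

$$k'=\tau h,\qquad\eta'=\epsilon(d_4hp+M_\tau\eta). \tag{C.2}$$

If a mask selects neither sign, the coefficient of $h$ in $k'$ has modulus at most $1-\frac1{2m}$, so

$$|k'|\le\Big(1-\frac1{2m}\Big)|h|+2\|\eta\|_\infty . \tag{C.3}$$

For every mask,

$$\|\eta'\|_\infty\le3\epsilon|h|+2\epsilon\|\eta\|_\infty . \tag{C.4}$$

**Step 2: If (C.1) holds, then $J_1(W)>1$.** Start from $z=(1,1,0)$. In each of the following steps, take $d_0=1$ and choose $d_1,d_2$ so that $(d_1-d_2)k=|k|$. Take $d_3=d_4=0$ unless stated otherwise.

1. Select $+$ with $d_4=1$. The state becomes $(1,1,\epsilon p)$.
2. Select the letters of $w$ in turn. The state becomes $(1,\pm1,\epsilon^{|w|+1}M_wp)$.
3. Select $+$ with $d_3=1$. The first two registers become $(1+a,1)$, where $a=\epsilon^{|w|+1}q^\top M_wp>0$.

Let $P$ be the product of these maps. The map $Q(h,k,\eta)=(\frac{h+k}2,\,h,\,\epsilon M_+\eta)$ also belongs to the family. Its powers converge to $\Pi(h,k,\eta)=\frac{2h+k}3\,z$. Since $\Pi Pz=(1+\frac{2a}3)z$, we have $\rho(Q^jP)>1$ for large $j$.

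**Step 3: If (C.1) fails, then $J_1(W)\le1$.** Let $\mathcal K$ be the closed convex cone generated by the vectors $M_wp$. It contains $p$, it is invariant under $M_\pm$, and $q^\top\zeta\le0$ for all $\zeta\in\mathcal K$. Put $\kappa=16\epsilon=1/(8m)$ and define

$$\Omega=\{\zeta\in\mathcal K:\|\zeta\|_\infty\le\kappa\},\qquad\Delta(h,\eta)=\min_{\zeta\in\Omega}\|\eta-h\zeta\|_\infty,$$

$$V(h,k,\eta)=|h|+\tfrac12|k|+3\Delta(h,\eta).$$

The function $V$ is absolutely homogeneous. It is comparable to a norm, because $\Delta\le\|\eta\|_\infty\le\Delta+\kappa|h|$. It therefore suffices to show that no mask increases $V$. Write $V'$ and $\Delta'$ for the values after one step.

We first reduce to the case $\Delta=0$. Write $\eta=h\zeta+e$ with $\zeta\in\Omega$ and $\|e\|_\infty=\Delta$. The term $e$ changes $h'$, $k'$ and $\eta'$ by at most $\Delta$, $2\Delta$ and $2\epsilon\Delta$, respectively. The function $\Delta(h,\eta)$ is $\kappa$-Lipschitz in $h$ and $1$-Lipschitz in $\eta$. So $e$ changes $V'$ by at most

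$$\big(2+3(\kappa+2\epsilon)\big)\Delta\le3\Delta,$$

while it contributes exactly $3\Delta$ to $V$. We may therefore assume $e=0$.

If $h=0$, then $\eta=0$ and $V'\le\frac12|k|=V$. Otherwise, scale so that $h=1$ and $\eta\in\Omega$. Then $V=1+\frac12|k|$. Since $q^\top\eta\in[-\kappa,0]$,

$$-\kappa-\tfrac12|k|\le h'\le\tfrac12+\tfrac12|k| .$$

In particular $|h'|\le\frac12+\frac12|k|$. By (C.4), $\Delta'\le\|\eta'\|_\infty\le4\epsilon$. There are three cases.

- *The mask selects neither sign.* By (C.3), $|k'|\le1-\frac1{4m}$. Hence $V'\le V-\frac1{8m}+12\epsilon\le V$.
- *The mask selects a sign and $h'<\frac14$.* Then $|k'|=1$ and $|h'|\le\frac14+\frac12|k|$. Hence $V'\le V-\frac14+12\epsilon\le V$.
- *The mask selects a sign and $h'\ge\frac14$.* By (C.2), $|k'|=1$ and $\eta'\in\mathcal K$. Also $\|\eta'\|_\infty\le4\epsilon\le\kappa h'$. Hence $\Delta'=0$ and $V'\le V$.

All products are therefore bounded, and $J_1(W)\le1$.

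By Theorem 3.5, $(W,1)$ has the universal ESP exactly when (C.1) fails. ∎

### C.3 Proof of Theorem 4.2

**Step 1: The lower bound.** Suppose that (4.1) holds. Then $P\succ0$ and $\Lambda\succ0$. For a mask $D$, put $x'=DWx/\gamma$. Evaluating (4.1) at $(x,x')$ gives

$$x^\top Px-x'^\top Px'\ \ge\ 2x'^\top\Lambda(Wx-\gamma x')=\tfrac2\gamma(Wx)^\top D\Lambda(I-D)Wx\ \ge\ 0 .$$

Every $DW/\gamma$ is thus nonexpansive in one common norm, so $J_1(W)\le\gamma$.

**Step 2: A dual witness.** Fix $\beta>J_1(W)$, and suppose that (4.1) is infeasible for some $\gamma>\beta/2$. We will show that $\gamma\le(K_G+\frac12)\beta$, which proves the upper bound.

As $(P,\Lambda)$ varies, the matrices in (4.1) form a linear space that misses the positive definite cone. So some nonzero positive semidefinite matrix is orthogonal to this space. Write it as the Gram matrix of the rows of $\binom{B}{B'}$, with $B,B'\in\mathbb R^{n\times2n}$. With subscripts denoting rows, orthogonality says

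$$BB^\top=B'B'^\top,\qquad\langle B_i',(WB)_i\rangle=\gamma\|B_i'\|_2^2\quad\text{for all }i .$$

The first identity gives $B=B'U$ for an orthogonal matrix $U$, and shows that $B'\ne0$.

Put $Y=WB$ and $S=2\gamma B'-Y$. The second identity gives $\|S_i\|_2=\|Y_i\|_2=:\ell_i$, and shows that $\ell\neq0$. Moreover $Y=W(Y+S)U/(2\gamma)$. Since $\rho(W)<\beta<2\gamma$, iterating yields

$$Y=\sum_{k\ge1}(2\gamma)^{-k}\,W^kS\,U^k. \tag{C.5}$$

**Step 3: Rounding in the extremal norm.** This step follows Krivine's (1974) use of Grothendieck's inequality in Banach lattices. Take the norm of Lemma C.2. Let $L>0$ be the maximum of $\|s\circ\ell\|_\beta$ over sign vectors $s$. Let $\varphi$ be a functional of dual norm one that attains $L$ at a maximizer. Then $\sum_i|\varphi_i|\ell_i\ge L$.

A diagonal sign matrix is a difference of two masks. Hence, for all sign vectors $s,s'$,

$$\sum_{i,j}s_i\,\varphi_i(W^k)_{ij}\ell_j\,s_j'\ \le\ 2\|W^k(s'\circ\ell)\|_\beta\ \le\ 2\beta^kL .$$

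Apply Grothendieck's inequality with $v_j=S_j/\ell_j$, taking $v_j=0$ when $\ell_j=0$. This gives

$$\sum_i|\varphi_i|\,\|(W^kS)_i\|_2\le2K_G\beta^kL .$$

Right multiplication by $U^k$ preserves row norms, so (C.5) implies

$$L\le\sum_i|\varphi_i|\ell_i\le2K_GL\sum_{k\ge1}\Big(\frac\beta{2\gamma}\Big)^k=\frac{2K_G\beta L}{2\gamma-\beta}.$$

This rearranges to $\gamma\le(K_G+\frac12)\beta$. ∎

### C.4 Proof of Theorem 4.3

Given $C\in\mathbb Q^{m\times m}$, use registers $\xi\in\mathbb R^m$ and neurons $(i,j,s)\in[m]^2\times\{\pm1\}$. Define

$$(R\xi)_{ijs}=(C\xi)_j,\qquad(Ex)_i=\sum_{j,s}s\,x_{ijs},\qquad W=RE .$$

Then $E$ is onto, and

$$(EDR\xi)_i=\sum_j(d_{ij+}-d_{ij-})(C\xi)_j .$$

It follows that $\|EDR\|_{\infty\to\infty}\le\|C\|_{\infty\to1}$ for every mask.

Conversely, let $\xi$ be a sign vector that maximizes $\|C\xi\|_1$. Choose the mask so that $d_{ij+}-d_{ij-}=\xi_i\operatorname{sign}(C\xi)_j$. Then $EDR\xi=\|C\|_{\infty\to1}\,\xi$. Lemma C.1 and Theorem 3.5 now give

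$$J_\alpha(gW)=1-\alpha+\alpha g\|C\|_{\infty\to1},\qquad g_\alpha(W)=1/\|C\|_{\infty\to1}.$$

Approximating $\|C\|_{\infty\to1}$ within any constant factor below $\pi/2$ is NP-hard (Briët et al., 2017). Under the Unique Games Conjecture, the same is true for any constant factor below $K_G$ (Raghavendra and Steurer, 2009). ∎

## D Proofs for Section 5

By (R1), $W=g_nG$ with $g_n\to r$ in probability. Note that $J_1(W)=g_nJ_1(G)$.

### D.1 Proof of Theorem 5.1(a)

Let $\nu=\max\{|z^*Gz|:z\in\mathbb C^n,\ \|z\|_2=1\}$ be the numerical radius. It equals the maximum over $\vartheta$ of the norm of $\frac12(e^{i\vartheta}G+e^{-i\vartheta}G^\top)$. That norm is $\|G\|_2$-Lipschitz in $\vartheta$, so (R1) and a finite net of angles give $\nu\to\sqrt2$.

Let $\gamma>\nu$ and $x_t=D_tGx_{t-1}/\gamma$ for $1\le t\le T$. Since $D_t^2\preceq D_t$, we have $\gamma\|x_t\|_2^2\le x_t^\top Gx_{t-1}$. With $z(\vartheta)=\sum_{t=0}^Tx_te^{it\vartheta}$, Parseval's identity gives

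$$\gamma\sum_{t=1}^T\|x_t\|_2^2\le\frac1{2\pi}\int_0^{2\pi}e^{i\vartheta}z(\vartheta)^*Gz(\vartheta)\,d\vartheta\le\nu\sum_{t=0}^T\|x_t\|_2^2 .$$

Hence $\|x_T\|_2^2\le\frac\nu{\gamma-\nu}\|x_0\|_2^2$ for all $T$, and so $J_1(G)\le\nu$. For $r<1/\sqrt2$ we get $J_1(W)<1$ w.h.p. Theorem 3.5 and Corollary 3.6 finish the proof. ∎

### D.2 Proof of Theorem 5.1(b)

**Lemma D.1.** Let $G$ be any matrix, and let $u$ be a random sign vector with the same law as $-u$. If $\mathbb E|(G^ku)_i|\ge a>0$ for every $i$, then $J_1(G)^k\ge a/2$.

*Proof.* Take $\beta>J_1(G)$ and the norm of Lemma C.2 for $G$. Let $s$ be a sign vector of largest norm. Let $D_u$ be the binary mask that keeps the coordinates where $G^ku$ has the same sign as $s$.

By symmetry, the $i$th coordinate of $\mathbb E[D_uG^ku]$ is $\frac12s_i\,\mathbb E|(G^ku)_i|$. A further mask maps this vector to $\frac a2s$. Therefore

$$\tfrac a2\|s\|_\beta\le\mathbb E\|D_uG^ku\|_\beta\le\beta^k\|s\|_\beta .$$

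Let $\beta$ decrease to $J_1(G)$. ∎

**Lemma D.2.** Let $H$ be a fixed word in $G$ and $G^\top$, with limiting normalized trace $\tau$. Then $\max_{i,j}|H_{ij}-\tau\delta_{ij}|\to0$ in probability.

*Proof.* Replace $G$ by its Frobenius projection onto the convex set $\{\|\cdot\|_2\le3\}$. By (R1), this changes nothing w.h.p. Each $H_{ij}$ is now an $O(n^{-1/2})$-Lipschitz function of independent standard Gaussians. Gaussian concentration and a union bound give $\max_{i,j}|H_{ij}-\mathbb EH_{ij}|\to0$.

The law of $H$ is invariant under conjugation by permutations. So every diagonal mean equals $\mathbb E\operatorname{tr}H/n$, which tends to $\tau$. All off-diagonal means are equal, and they are $O(n^{-1/2})$ because $\|\mathbb EH\|_2$ is bounded. ∎

We now construct the sign vector. Fix $k$ and $p$, and put

$$A=G^k,\qquad B=(A^\top A)^p,\qquad H=AB^2 .$$

Given $G$, let $\xi$ be a standard Gaussian vector and set $u=\operatorname{sign}(B\xi)$. All expectations below are over $\xi$. By Lemma D.2 and (R2), uniformly in $i$ and $j$,

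$$\begin{aligned}
\operatorname{Var}(B\xi)_j&=(B^2)_{jj}\to\mu_{2p},\\
\operatorname{Var}(AB\xi)_i&=(HA^\top)_{ii}\to\mu_{2p+1},\\
\operatorname{Cov}\big((AB\xi)_i,(B\xi)_j\big)&=H_{ij}\to0 .
\end{aligned}$$

Let $c_{ij}$ be the corresponding correlations. Then $\arcsin c_{ij}=(1+o(1))H_{ij}/\sqrt{\mu_{2p}\mu_{2p+1}}$ uniformly. Also $\sum_j|A_{ij}H_{ij}|\le\|A\|_2\|H\|_2=O(1)$ w.h.p. The arcsine formula for Gaussian signs therefore gives, uniformly in $i$,

$$\begin{aligned}
\mathbb E|(Au)_i|&\ge\mathbb E\big[(Au)_i\operatorname{sign}(AB\xi)_i\big]=\frac2\pi\sum_jA_{ij}\arcsin c_{ij}\\
&=\frac2\pi\,\frac{(HA^\top)_{ii}}{\sqrt{\mu_{2p}\mu_{2p+1}}}+o(1)=\frac2\pi\sqrt{\frac{\mu_{2p+1}}{\mu_{2p}}}+o(1).
\end{aligned}$$

Apply Lemma D.1 with $p$ large. For every $\varepsilon>0$, w.h.p.

$$J_1(G)^k\ge\frac1\pi\sqrt{\frac{(k+1)^{k+1}}{k^k}}-\varepsilon .$$

For $k=9$, the first term on the right equals $r_*^{-9}$. Hence $J_1(W)>1$ w.h.p. when $r>r_*$, and Theorem 3.5 applies. ∎

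### D.3 Proof of Theorem 5.2

Write $\|x\|_n=\|x\|_2/\sqrt n$. We need an elementary form of no-gaps delocalization (compare Rudelson and Vershynin, 2016).

**Lemma D.3.** There is $c\in(0,\frac12]$, depending only on the law of the entries, with the following property. Fix $\lambda\in[1,2]$, and let $M$ be $\lambda I-G$ or its transpose. Then w.h.p. every $x$ with $\|Mx\|_n\le c\|x\|_n$ has at least $3n/4$ coordinates with $|x_i|\ge c\|x\|_n$.

*Proof.* W.h.p. $\|M\|_2\le5$. Suppose that some $x$ with $\|x\|_n=1$ violates the claim. Set its coordinates of modulus below $c$ to zero and renormalize. This gives a unit vector $x'$, supported on at most $3n/4$ coordinates, with $\|Mx'\|_n\le12c$.

The unit vectors with such supports have a deterministic $c$-net of size at most $2^n(3/c)^{3n/4}$. Some point $x''$ of the net satisfies $\|Mx''\|_n\le17c$.

For a fixed $x''$, the coordinates of $Mx''$ are independent. Their densities are at most $\sqrt2$ times the density bound in Assumption 1 (see Rudelson and Vershynin, 2015). The ball $\{\|y\|_n\le t\}$ has volume at most $(2\pi et^2)^{n/2}$, so the event for $x''$ has probability at most $(C_1c)^n$. The union bound is then $(C_2c^{1/4})^n$, where $C_1,C_2$ depend only on the law. It tends to zero for small $c$. ∎

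**Step 1: A small singular value.** Fix $0<\delta\le c^4/64$, and put $\lambda=1+\delta$ and $M=\lambda I-G$. The matrix $M$ is almost surely invertible. In (R3) we have $3\le a\le3+3\delta$, so the lower edge is at most $27\delta^3/16$. W.h.p., the least singular value $s$ of $M$ therefore satisfies

$$s\le2\delta^{3/2}\le c^2\delta/4 .$$

Choose $v$ with $\|v\|_n=1$ and $\|M^\top v\|_n=s$. By Lemma D.3, $|v_i|\ge c$ on at least $3n/4$ coordinates.

**Step 2: A fixed point.** Define a nonempty compact convex set and a continuous map by

$$\mathcal Y=\Big\{y\in[-1,1]^n:\ \tfrac1nv^\top y\ge\tfrac c2\Big\},\qquad\Phi(y)_i=\operatorname{sign}(v_i)\min\Big\{1,\ \tfrac\delta2\big|(M^{-1}y)_i\big|\Big\}.$$

Let $y\in\mathcal Y$ and $x=M^{-1}y$. Then

$$\tfrac c2\le\tfrac1n(M^\top v)^\top x\le s\|x\|_n,$$

so $c\|x\|_n\ge2/\delta\ge1\ge\|Mx\|_n$. By Lemma D.3, $|x_i|\ge2/\delta$ on at least $3n/4$ coordinates.

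Thus $v_i\Phi(y)_i\ge c$ on at least $n/2$ coordinates, and $v_i\Phi(y)_i\ge0$ on the rest. So $\Phi$ maps $\mathcal Y$ into itself, and Brouwer's theorem gives a fixed point $y$. The vector $x=M^{-1}y$ is nonzero and satisfies $|(Mx)_i|\le\frac\delta2|x_i|$ for all $i$. Equivalently,

$$(Gx)_i=\lambda_ix_i\qquad\text{for some }\lambda_i\in\big[1+\tfrac\delta2,\ 1+\tfrac{3\delta}2\big].$$

**Step 3: The drive.** Let $r_0=1-\delta/8$ and $r\in[r_0,1)$. W.h.p. $|g_n-1|\le\delta/4$, and then $g_n\lambda_i\in[1+\delta/8,\,1+2\delta]$. The mask $D=\operatorname{diag}(1/(g_n\lambda_i))$ has diagonal entries in $[1-2\delta,1)$ and satisfies $DWx=x$.

Apply the construction of Appendix B.1 to the constant sequence $e_t=x$, with $d_-=1-2\delta$ and with $m_t=m$ and $f_t=f$ constant. It yields two distinct solutions $x^\pm=\tanh(m\pm f/2)$ for the drive

$$b=m-W\bar x,\qquad\bar x=\tfrac12(x^++x^-),\qquad\|m\|_\infty\le2\operatorname{artanh}\sqrt{2\delta}.$$

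Each $\bar x_i$ is an odd, $1$-Lipschitz function of $m_i$. Hence $\|b\|_n\le(1+\|W\|_2)\|m\|_\infty=O(\sqrt\delta)$ w.h.p.

Finally, suppose that the entries of $\sqrt n\,G$ are bounded. Since $\sigma$ is even in $m$, the sign of each $m_i$ may be chosen freely, and changing it changes the sign of $\bar x_i$. Spencer's theorem (1985) states that every $n\times n$ matrix with entries in $[-1,1]$ maps some sign vector to a vector of sup norm $O(\sqrt n)$. The matrix $(W_{ij}\bar x_j)$ has entries $O(\sqrt{\delta/n})$, so suitable signs give $\|b\|_\infty=O(\sqrt\delta)$.

Choosing $\delta$ small enough in terms of $\theta$ completes the proof. ∎
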